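\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathscr{H}}
\newcommand{\Z}{\mathscr{Z}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\title{On Kolmogorov Widths and Minimax Estimation of a Kernel Measure of Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hilbert--Schmidt norm of the conditional cross-covariance operator measures the dependence between $X$ and $Y$ given $Z$, and it can be estimated without estimating a density. We study how accurately this can be done. We allow bounded kernels, any conditioning kernel whose reproducing kernel Hilbert space is infinite-dimensional and contains the constants, any law of $Z$, and any concave bounds on the approximation errors of the two conditional mean embeddings. We show that the minimax risk is given, within a factor of order $\log^2 n$, by an explicit formula in the Kolmogorov widths of the conditioning kernel. When the law of $Z$ is known, a different formula holds within constants. For the kernel induced by the Euclidean distance on $[0,1]^d$, with base point outside the cube, and source exponents $\beta_1,\beta_2\in[0,1]$, the rate $n^{-1/2}$ is attainable if and only if $\beta_1+\beta_2+\max(\beta_1,\beta_2)/d\ge1$. Knowing the law of $Z$ replaces the maximum by the sum. The usual plug-in estimator of the operator, with any deterministic regularization, cannot attain this rate unless $\beta_1+\beta_2\ge 2d/(d+1)$.
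\end{abstract}

{\small\textbf{\textit{Keywords---}} conditional cross-covariance operator, distance-induced kernel, Kolmogorov width, minimax lower bound, source condition}

\section{Introduction}

Measures of conditional dependence underlie many methods for causal discovery, variable selection and dimension reduction. Two common choices are the conditional distance covariance (Wang et al., 2015) and the squared Hilbert--Schmidt norm of the conditional cross-covariance operator $\Sigma=\Sigma_{Y\ddot X|Z}$, where $\ddot X=(X,Z)$ (Fukumizu et al., 2004, 2008; Zhang et al., 2011). Sheng and Sriperumbudur (2019), who call the second measure HS\"CIC, compared the two. In their Section 6 they point out that HS\"CIC has a regularized plug-in estimator that avoids estimating the density of $Z$. The formula behind this estimator assumes that certain conditional expectations belong to the reproducing kernel Hilbert space (RKHS) of $Z$.

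Without conditioning, the minimax rate for the Hilbert--Schmidt independence criterion is $n^{-1/2}$ under mild conditions on the kernels (Cribeiro-Ramallo et al., 2026). With conditioning, some smoothness in $Z$ is indispensable (Shah and Peters, 2020), and the difficulty lies in the two conditional mean embeddings (He et al., 2025; Bergen et al., 2026). The standard analysis multiplies their regression errors, for which sharp rates are known under source conditions (Fischer and Steinwart, 2020; Li et al., 2022). For the scalar functional $\E\Cov(X,Y|Z)$ over H\"older classes, this product can be beaten when the density of $Z$ is bounded above and below (Robins et al., 2008, 2009; Newey and Robins, 2018; McClean et al., 2024). Lower bounds that exploit an unknown design are available for treatment effects with discrete covariates (Zeng et al., 2024) and for a constant variance over H\"older classes (Aronow and Lopatto, 2026). These results do not give the minimax rate for HS\"CIC as a function of the kernel. Our goal is to find this rate, and with it the extent to which the plug-in estimator can be improved.

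The answer depends on the conditioning kernel $k_\Z$ through its squared Kolmogorov widths
\[
w_K=\inf_{\dim F<K}\ \sup_{z}\ \dist\big(k_\Z(\cdot,z),F\big)^2 .
\]
We assume that the kernels are bounded, and that the RKHS of $k_\Z$ is infinite-dimensional and contains the constants. The law of $Z$ is arbitrary. The smoothness of the two embeddings is described by concave functions $\omega_1,\omega_2$, with $\omega(\lambda)=\lambda^\beta$ corresponding to a source condition of order $\beta\le1$.

Our contributions are as follows. First, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, for every such kernel, the minimax risk for both $\Sigma$ and HS\"CIC is
\begin{equation}\label{eq:main}
n^{-1/2}+\max_{K\le n}\ \prod_{i=1}^2\min\Big\{\frac Kn,\ \omega_i\Big(\frac{w_K}{n}\Big)\Big\}^{1/2},
\end{equation}
up to a factor of order $\log n$ in each direction. To interpret \eqref{eq:main}, consider $K$ values of $Z$, each of probability about $1/n$. Boundedness allows an embedding to oscillate on them with squared $L^2$ norm $K/n$, and smoothness allows $\omega_i(w_K/n)$. The lower bound shows that the contribution of such rare values cannot be learned. The upper bound shows that, up to logarithms, there is no other obstruction.

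Second, Theorem~\ref{thm:known} gives the minimax risk within constants when the law of $Z$ is known, and Proposition~\ref{pro:ridge} gives a lower bound for the plug-in estimator of $\Sigma$. Third, we evaluate these bounds. If $w_K\asymp K^{-\gamma}$ with $\gamma>0$ and $\omega_i(\lambda)=\lambda^{\beta_i}$, Corollary~\ref{cor:distance} yields the following conditions for the rate $n^{-1/2}$.
\begin{center}
\begin{tabular}{lll}
\toprule
best estimator, law of $Z$ known & if and only if & $\beta_1+\beta_2+\gamma(\beta_1+\beta_2)\ge1$\\
best estimator, law of $Z$ unknown & if and only if & $\beta_1+\beta_2+\gamma\max(\beta_1,\beta_2)\ge1$\\
plug-in estimator of $\Sigma$, deterministic penalty & only if & $\beta_1+\beta_2+\gamma(\beta_1+\beta_2)\ge2$\\
\bottomrule
\end{tabular}
\end{center}
The Euclidean distance on $[0,1]^d$ has $\gamma=1/d$. For $d=1$ and $\beta_1=\beta_2$, the three thresholds are $1/4$, $1/3$ and $1/2$. Corollary~\ref{cor:gauss} treats the Gaussian kernel with an added constant.

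Section~\ref{sec:notation} defines the model and Section~\ref{sec:widths} collects facts about widths. Section~\ref{sec:main} proves \eqref{eq:main}. Section~\ref{sec:compare} treats a known law of $Z$ and the plug-in estimator, and Section~\ref{sec:examples} contains the examples.

\section{Definitions and Notation}\label{sec:notation}

The kernels $k_{\mathscr X},k_{\mathscr Y},k_\Z$ are measurable, positive definite and bounded by $1$, with separable RKHSs. We write $\Hk$ for the RKHS of $k_\Z$ and put
\[
U=k_{\mathscr X}(\cdot,X),\quad V=k_{\mathscr Y}(\cdot,Y),\quad \phi(z)=k_\Z(\cdot,z),\quad a(Z)=\E[U|Z],\quad b(Z)=\E[V|Z].
\]
Identifying Hilbert--Schmidt operators with tensors, we have
\[
\Sigma=\E\big[(V-b(Z))\otimes(U-a(Z))\otimes\phi(Z)\big];
\]
see the proof of Theorem 2 of Sheng and Sriperumbudur (2019). HS\"CIC is $\|\Sigma\|^2$, and $\|\Sigma\|\le1$ by the Cauchy--Schwarz inequality.

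For a square integrable function $f$ with values in a Hilbert space $\mathscr E$, the \emph{approximation error} is
\[
A(f,\lambda)=\inf_{h\in\mathscr E\otimes\Hk}\ \E\|f(Z)-h(Z)\|^2+\lambda\|h\|^2 ,
\]
where $\mathscr E\otimes\Hk$ is viewed as a space of $\mathscr E$-valued functions. Its square root is a seminorm in $f$. A \emph{profile} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(1)=1$. Every profile satisfies
\begin{equation}\label{eq:concave}
\omega(\lambda)\ge\min\{1,\lambda/\lambda_0\}\,\omega(\lambda_0),\qquad \lambda,\lambda_0>0 .
\end{equation}
Given profiles $\omega_1,\omega_2$ and a radius $B$, the model $\Pc$ consists of all laws of $(X,Y,Z)$ such that
\[
A(a,\lambda)\le B^2\omega_1(\lambda)\quad\text{and}\quad A(b,\lambda)\le B^2\omega_2(\lambda)\qquad\text{for all }\lambda>0 .
\]
The profile $\omega_1(\lambda)=\min\{\lambda,1\}$ places $a$ in a ball of the vector-valued RKHS, while $\omega_1\equiv1$ imposes nothing on $a$. Remark~\ref{rem:source} discusses the usual source conditions. We write $\bar\omega=\sqrt{\omega_1\omega_2}$.

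\medskip\noindent\textbf{Standing assumptions.} The space $\Hk$ is infinite-dimensional and contains the constant function $1$, and $B\ge2\|1\|_\Hk$. The feature maps of $X$ and $Y$ are not constant.
\medskip

It follows that $0<w_K\le1$ for all $K$ and that $B\ge2$. The constants can always be included by passing to $(1+k_\Z)/2$, and the upper bounds do not use them. We fix points $x_\pm,y_\pm$ such that
\[
f_1=\tfrac12\big(k_{\mathscr X}(\cdot,x_+)-k_{\mathscr X}(\cdot,x_-)\big),\qquad
g_1=\tfrac12\big(k_{\mathscr Y}(\cdot,y_+)-k_{\mathscr Y}(\cdot,y_-)\big)
\]
are nonzero, and put $\kappa=\|f_1\|\|g_1\|$.

Given $n$ independent observations, $\M_n$ denotes either of the minimax risks
\[
\inf_{\hat\Sigma}\sup_{P\in\Pc}\E\|\hat\Sigma-\Sigma\|,\qquad
\inf_{\hat T}\sup_{P\in\Pc}\E\big|\hat T-\|\Sigma\|^2\big| .
\]
The second is at most twice the first, as $\hat T=\min\{1,\|\hat\Sigma\|^2\}$ shows. We prove upper bounds for the first and lower bounds for the second, so the theorems hold for both. The risk $\M_n^*$ for a known law of $Z$ is obtained by restricting $\Pc$ to $P_Z=Q$, computing the minimax risk, and taking the supremum over $Q$.

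Until Section~\ref{sec:examples}, the positive constants $c,C,n_0$ depend only on $B$ and $\kappa$. We always assume $n\ge n_0$. Finally, we put
\[
\epsilon_i(K,n)=\min\{K/n,\ \omega_i(w_K/n)\},\qquad r(K,n)=\sqrt{\epsilon_1(K,n)\,\epsilon_2(K,n)} .
\]

\section{Widths of a Kernel}\label{sec:widths}

The following facts are elementary. The first drives the upper bounds. The second, a classical maximal-volume argument, drives the lower bounds.

\begin{lemma}\label{lem:width}
Let $K\ge1$.
\begin{itemize}
\item[(i)] If $\nu$ is a finite measure on $\Z$ and $C_\nu=\int\phi\otimes\phi\,d\nu$, then $\tr[C_\nu(C_\nu+t)^{-1}]\le K-1+\nu(\Z)w_K/t$ for all $t>0$.
\item[(ii)] There are points $z_0,\dots,z_{K-1}$ such that each $\phi(z_j)$ has squared distance at least $w_K/2$ from the span of the others. Equivalently, their Gram matrix $\mathbf G$ satisfies $(\mathbf G^{-1})_{jj}\le2/w_K$. If $K\ge B^2$, they can be numbered so that $s=\sum_{j\ge1}\phi(z_j)$ satisfies $\langle\phi(z_0),s\rangle\ge K/B^2$.
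\item[(iii)] Suppose that there are $J\ge2K$ points at which every $y\in\R^J$ is interpolated by some $h\in\Hk$ with $\|h\|^2\le\Lambda|y|^2$. Then $w_K\ge1/(2\Lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\dim F<K$. Bound $C_\nu(C_\nu+t)^{-1}$ by the identity when taking the trace over $F$, and by $C_\nu/t$ when taking it over $F^\perp$. Then take the infimum over $F$.

(ii) The supremum of $\det\mathbf G$ over $K$-tuples lies in $(0,1]$. Choose a tuple attaining at least half of it, and let $F_j$ be the span of the $\phi(z_i)$ with $i\ne j$. Replacing $z_j$ by $z$ multiplies the determinant by $\dist(\phi(z),F_j)^2/\dist(\phi(z_j),F_j)^2$. This ratio is at most $2$ for every $z$, which proves the first claim. Pairing with the function $1$ gives $\|\sum_j\phi(z_j)\|\ge2K/B$. Hence some row of $\mathbf G$ has sum at least $4K/B^2$. Give it the index $0$, so that $\langle\phi(z_0),s\rangle\ge4K/B^2-1\ge K/B^2$.

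(iii) We have $|y|^2=\langle h,\sum_jy_j\phi(z_j)\rangle\le\Lambda^{1/2}|y|\,(y^\top\mathbf Gy)^{1/2}$. So all eigenvalues of $\mathbf G$ are at least $1/\Lambda$, and $\sum_j\dist(\phi(z_j),F)^2\ge(J-K)/\Lambda$ whenever $\dim F<K$.
\end{proof}

\section{Minimax Estimation of HS\"CIC}\label{sec:main}

In Section~\ref{sec:upper} we construct an estimator, and in Section~\ref{sec:lower} we show that it is optimal up to logarithms.

\subsection{Upper bound}\label{sec:upper}

We fit the two embeddings on separate subsamples, as in the double cross-fitting of Newey and Robins (2018). The main difference is that the ridge penalty depends on the point of evaluation: at $z$ we use the smallest penalty, from a list given by the widths, for which $z$ has leverage at most one. The leave-one-out arguments below follow the approach of Forster and Warmuth (2002) and Mourtada and Rosasco (2022).

For a set $I$ of observations and a penalty $t$, let $M_I=t+\sum_{i\in I}\phi(Z_i)\otimes\phi(Z_i)$. The \emph{leverage} of $z$ with respect to $I$ is $\ell_I(z)=\langle\phi(z),M_I^{-1}\phi(z)\rangle$. It decreases when $I$ or $t$ grows.

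\begin{lemma}\label{lem:ridge}
Let $I,I'$ be disjoint sets of $m$ observations each, let $t=4w_K$, and let $G=\{z:\ell_I(z)\le1\}$. With sums over $I\cup I'$, put
\[
W_i(z)=\langle\phi(z),M_{I\cup I'}^{-1}\phi(Z_i)\rangle,\qquad \hat a=\sum_iW_iU_i,
\]
and write $a-\hat a=e-\zeta$, where $e=a-\sum_iW_ia(Z_i)$ and $\zeta=\sum_iW_i(U_i-a(Z_i))$. Then:
\begin{itemize}
\item[(i)] $\E P_Z(G^c)\le4K/m$.
\item[(ii)] $\E\int_G\|e\|^2dP_Z\le4A\big(a,t/(2m+1)\big)$.
\item[(iii)] Conditionally on the $Z_i$, $\E\|\zeta(z)\|^2\le1$ for every $z\in G$.
\item[(iv)] Let $v$ be a Hilbert-valued random function that vanishes outside $G$. Suppose that it is determined by $(Z_i)_{i\in I}$ and by data independent of the observations in $I\cup I'$. Then
\[
\E\Big\|\int\zeta\otimes v\,dP_Z\Big\|^2\le\frac2m\,\E\int\|v\|^2dP_Z .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Add an independent copy of $Z$ to $I$. Among these $m+1$ points, let $S$ be the set of those whose leverage with respect to the other $m$ exceeds $1$. For $i\in S$ we have $\ell_{S\setminus\{i\}}(Z_i)>1$, so $\ell_S(Z_i)>1/2$ by the Sherman--Morrison formula. Lemma~\ref{lem:width}(i) gives
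\[
|S|/2\le\sum_{i\in S}\ell_S(Z_i)\le K+|S|/4 .
\]
Thus $|S|\le4K$, and (i) follows by exchangeability.

(ii) Add an independent copy $Z_0$ of $Z$ to $I\cup I'$. Fit a ridge regression with penalty $t$ to the values $a(Z_i)$ at all $2m+1$ points, and let $\varrho_i$ be its residuals. The leave-one-out identity reads $e(Z_0)=(1+\ell_{I\cup I'}(Z_0))\varrho_0$. Hence $\|e(Z_0)\|\le2\|\varrho_0\|$ when $Z_0\in G$. For every fixed $h$,
\[
\sum_i\|\varrho_i\|^2\le\sum_i\|a(Z_i)-h(Z_i)\|^2+t\|h\|^2 .
\]
Take expectations, use exchangeability, and minimize over $h$.

(iii) Given the $Z_i$, the variables $U_i-a(Z_i)$ are independent and centered, with second moments at most $1$. With $M=M_{I\cup I'}$, we have
\[
\sum_iW_i(z)^2=\langle\phi(z),M^{-1}(M-t)M^{-1}\phi(z)\rangle\le\ell_{I\cup I'}(z)\le1 .
\]

(iv) By expanding $v$ in an orthonormal basis, we may assume that it is real-valued. Let $u=\int v\phi\,dP_Z$. Given $v$ and all the $Z_i$, the calculation in (iii) bounds the second moment of $\int\zeta v\,dP_Z$ by $\langle u,M^{-1}u\rangle$. We now average over $(Z_i)_{i\in I'}$, keeping $v$ and $(Z_i)_{i\in I}$ fixed.

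Let $\psi=\one_G(Z)\phi(Z)$ and $C_G=\E[\psi\otimes\psi]$. For any fixed operator $O\succeq M_I$ we have $\langle\psi,O^{-1}\psi\rangle\le1$. The Sherman--Morrison formula and the inequality $1-x\le(1+x)^{-1}$ give
\[
\E(O+\psi\otimes\psi)^{-1}\preceq O^{-1}-\tfrac12O^{-1}C_GO^{-1}\preceq(O+\tfrac12C_G)^{-1}.
\]
Since $M\succeq M_I+\sum_{i\in I'}\psi_i\otimes\psi_i$, applying this to the $m$ summands in turn yields $\E M^{-1}\preceq(t+mC_G/2)^{-1}$. Finally, let $\iota:\Hk\to L^2(G,P_Z)$ be the restriction map. Then $C_G=\iota^*\iota$ and $u=\iota^*v$, and $\iota(t+m\iota^*\iota/2)^{-1}\iota^*$ has norm at most $2/m$.
\end{proof}

We now define the estimator. Take five disjoint sets $I_0,I_1,I_1',I_2,I_2'$ of $m=\lfloor n/5\rfloor$ observations each. Let $\mathcal K_n=\{1,2,4,\dots\}\cap[1,n]$. For $K\in\mathcal K_n$, use the penalty $4w_K$ and put
\[
G_K=\{z:\ell_{I_1}(z)\le1,\ \ell_{I_2}(z)\le1\}.
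\]
Put $G_K=\emptyset$ for $K>n$. These sets decrease and $G_1=\Z$, so the \emph{layers} $\mathcal L_K=G_K\setminus G_{2K}$ partition $\Z$.

If $\omega_1(w_K/n)\le K/n$, let $\hat a_K$ be the fit of Lemma~\ref{lem:ridge} on $I_1\cup I_1'$. Otherwise let $\hat a_K=0$. Define $\hat b_K$ in the same way from $\omega_2$, the $V_i$ and $I_2\cup I_2'$. The estimator is
\[
\hat\Sigma=\frac1m\sum_{j\in I_0}\sum_{K\in\mathcal K_n}\one_{\mathcal L_K}(Z_j)\,\big(V_j-\hat b_K(Z_j)\big)\otimes\big(U_j-\hat a_K(Z_j)\big)\otimes\phi(Z_j).
\]

\begin{theorem}\label{thm:upper}
Under the standing assumptions,
\[
\sup_{P\in\Pc}\E\|\hat\Sigma-\Sigma\|\le C\Big(n^{-1/2}+\sum_{K\in\mathcal K_n}r(K,n)\Big).
\]
\end{theorem}

\begin{proof}
Fix $K$ and let $\mathcal L=\mathcal L_K$. Lemma~\ref{lem:ridge}(i), applied with $2K$, gives $\E P_Z(\mathcal L)\le CK/n$. For the last layer this bound is trivial. Write $a-\hat a_K=e-\zeta$ as in Lemma~\ref{lem:ridge}, with $e=a$ and $\zeta=0$ if no regression is fitted. Write $b-\hat b_K=e'-\zeta'$ likewise. In either case, Lemma~\ref{lem:ridge}(ii), \eqref{eq:concave} and the bounds $\|a\|,\|b\|\le1$ give
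\begin{equation}\label{eq:layer}
\E\int_{\mathcal L}\|e\|^2dP_Z\le C\epsilon_1(K,n),\qquad \E\int_{\mathcal L}\|e'\|^2dP_Z\le C\epsilon_2(K,n).
\end{equation}
Both right-hand sides are at most $CK/n$.

Let $P_m$ denote the average over $I_0$, and let $P$ denote expectation over a new observation. Put $\xi=U-a(Z)$, $\xi'=V-b(Z)$ and
\[
\Psi=\one_{\mathcal L}\big[(\xi'-\zeta')\otimes(\xi-\zeta)+(\xi'-\zeta')\otimes e+e'\otimes(\xi-\zeta)\big]\otimes\phi .
\]
The tensors $P[\one_{\mathcal L}\,\xi'\otimes\xi\otimes\phi]$ sum to $\Sigma$ over the layers. Since $\xi$ and $\xi'$ are centered given $Z$, the contribution of $\mathcal L$ to $\hat\Sigma-\Sigma$ is
\[
P_m[\one_{\mathcal L}\,e'\otimes e\otimes\phi]+(P_m-P)\Psi+\int_{\mathcal L}\big[(\zeta'-e')\otimes\zeta-\zeta'\otimes e\big]\otimes\phi\,dP_Z .
\]
The first term has expected norm at most $Cr(K,n)$, by \eqref{eq:layer} and the Cauchy--Schwarz inequality.

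For the second term, condition on all the $Z_i$. Then $\mathcal L,e,e'$ are fixed, and $\zeta,\zeta'$ are independent. As $\|\xi\|,\|\xi'\|\le2$, Lemma~\ref{lem:ridge}(iii) gives
\[
\E\|(P_m-P)\Psi\|^2\le\frac1m\E P\|\Psi\|^2\le\frac Cm\,\E\int_{\mathcal L}(1+\|e\|^2+\|e'\|^2)\,dP_Z\le\frac{CK}{n^2}.
\]

For the third term, note that $\mathcal L$ depends only on the $Z_i$ with $i\in I_1\cup I_2$. We may therefore apply Lemma~\ref{lem:ridge}(iv) to $\zeta$ with $v=\one_{\mathcal L}(\zeta'-e')\otimes\phi$, and to $\zeta'$ with $v=\one_{\mathcal L}\,e\otimes\phi$. The second moment is again at most $CK/n^2$.

Thus the layer contributes at most $C(r(K,n)+\sqrt K/n)$ to the risk. Summing over $\mathcal K_n$ completes the proof.
\end{proof}

\subsection{Lower bound}\label{sec:lower}

In all lower bounds, $X$ and $Y$ take only the values $x_\pm$ and $y_\pm$, which we identify with $\pm1$. Then $U=f_0+Xf_1$ and $V=g_0+Yg_1$, where all four vectors have norm at most $1$. Consequently
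\begin{equation}\label{eq:binary}
\Sigma=g_1\otimes f_1\otimes\Gamma,\qquad \|\Sigma\|^2=\kappa^2\|\Gamma\|^2,\qquad \Gamma=\E[\Cov(X,Y|Z)\,\phi(Z)] .
\end{equation}

\begin{lemma}\label{lem:member}
Let $P_Z$ be supported on the $K$ points of Lemma~\ref{lem:width}(ii). Let $\eta$ be a function on these points with $|\eta|\le1$ and $\E\eta(Z)^2\le Kp$, where $p>0$. Let $\sigma_j$ be independent uniform signs, and suppose that
\[
\E[X|Z=z_j]=\alpha_1\sigma_j\eta(z_j),\qquad \E[Y|Z=z_j]=\alpha_2\sigma_j\eta(z_j),\qquad \alpha_i^2\le\frac{\omega_i(pw_K)}{100Kp}.
\]
Then the law belongs to $\Pc$ with probability at least $0.98$ over $\sigma$.
\end{lemma}

\begin{proof}
Let $h$ be the interpolant of least norm of the values $\sigma_j\eta(z_j)$. Then $\E_\sigma\|h\|^2=\sum_j\eta(z_j)^2(\mathbf G^{-1})_{jj}\le2K/w_K$. So $\|h\|^2\le100K/w_K$ with probability at least $0.98$. On this event, \eqref{eq:concave} gives
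\[
A(\alpha_ih,\lambda)\le\alpha_i^2\min\{Kp,\ 100\lambda K/w_K\}\le\omega_i(pw_K)\min\{1,\lambda/(pw_K)\}\le\omega_i(\lambda).
\]
Also $A(1,\lambda)\le\min\{1,\lambda B^2/4\}\le B^2\omega_i(\lambda)/4$. Since $a=f_0+\alpha_1hf_1$ and $b=g_0+\alpha_2hg_1$, the claim follows from the triangle inequality and $B/2+1\le B$.
\end{proof}

The proof shows in particular that $\Pc$ contains all laws for which $a$ and $b$ are constant. Take $Z\equiv z$ and $P(x,y)=(1+\vartheta xy)/4$. Then $\|\Sigma\|^2=\kappa^2\vartheta^2k_\Z(z,z)$, and $k_\Z(z,z)\ge4/B^2$. Le Cam's two-point bound with $\vartheta=1/2$ and $\vartheta=1/2+cn^{-1/2}$ gives
\begin{equation}\label{eq:parametric}
\M_n\ge\M_n^*\ge cn^{-1/2}.
\end{equation}

We use the method of two priors in the following standard form. Here $|\nu|$ is the total mass of $\nu$.

\begin{lemma}\label{lem:priors}
Consider two priors, indexed by $\pm$, on finite measures $\nu$ on $\mathscr X\times\mathscr Y\times\Z$ with $|\nu|\ge2n$. Let $|\tau_+-\tau_-|\ge\Delta>0$. Suppose that, with probability at least $0.9$ under each prior, $\nu/|\nu|$ belongs to $\Pc$ and its HS\"CIC is within $\Delta/4$ of $\tau_\pm$. Suppose also that the two mixtures of Poisson processes with intensity $\nu$ are within $0.1$ in total variation. Then every estimator of HS\"CIC has risk at least $\Delta/16$ in the worst case over these laws in $\Pc$.
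\end{lemma}

\begin{proof}
By Chebyshev's inequality, the process has fewer than $n$ points with probability at most $2/n\le0.1$. Otherwise, $n$ of its points chosen at random form an independent sample from $\nu/|\nu|$. Apply the estimator to them and select the nearer of $\tau_\pm$. If the worst-case risk is $\mathfrak r$, each error probability of this test is at most $0.2+4\mathfrak r/\Delta$. Their sum is at least $0.9$.
\end{proof}

Our priors match moments, following Jiao et al.\ (2015), Wu and Yang (2016) and, for discrete covariates, Zeng et al.\ (2024). We need control of the first two moments as well, and so we give an explicit construction.

\begin{lemma}\label{lem:moments}
For each integer $L\ge1$ there are finitely supported laws $\pi_\pm$ on $[1,L^2+3]$ whose moments agree up to order $L$ and which satisfy, with absolute constants,
\[
\E_\pm u\le C,\qquad \E_\pm u^2\le CL,\qquad \E_+u^{-1}-\E_-u^{-1}\ge c .
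\]
\end{lemma}

\begin{proof}
Let $\sum''$ denote a sum over $j=0,\dots,L$ with the first and last terms halved. Let $\mathsf U_{L-1}$ be the Chebyshev polynomial of the second kind. Comparing residues gives
\begin{equation}\label{eq:cheb}
{\sum}''\frac{(-1)^j}{x-\cos(\pi j/L)}=\frac{L}{(x^2-1)\mathsf U_{L-1}(x)} .
\end{equation}
Put $t_j=3+L^2\sin^2(\pi j/(2L))$. This is an affine function of $\cos(\pi j/L)$, and $t_j\ge3+j^2$. The right side of \eqref{eq:cheb} is $O(x^{-L-1})$ at infinity. Hence $\sum''(-1)^jf(t_j)=0$ for every polynomial $f$ of degree less than $L$.

Define a signed measure $\mu$ through second divided differences:
\[
\int f\,d\mu={\sum}''(-1)^jf[1,2,t_j],\qquad f[1,2,t]=\frac{f(t)}{(t-1)(t-2)}+\frac{f(1)}{t-1}-\frac{f(2)}{t-2}.
\]
It annihilates polynomials of degree at most $L+1$. Moreover,
\[
\int u\,d|\mu|\le\sum_j\frac4{t_j-2}\le\sum_{j\ge0}\frac4{1+j^2}\le9,\qquad \int u^2\,d|\mu|\le9(L+1).
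\]
For $f(u)=1/u$ we have $f[1,2,t]=1/(2t)$. Use \eqref{eq:cheb} at $x=1+6/L^2=\cosh y$, where $0<Ly\le\sqrt{12}$. This gives
\[
\int u^{-1}d\mu=\frac1{L\sinh(y)\sinh(Ly)}\ge\frac1{\sinh^2\sqrt{12}} .
\]
The positive and negative parts of $\mu$ therefore have a common mass between $1/\sinh^2\sqrt{12}$ and $9$. Normalizing them gives $\pi_\pm$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $N=n\lceil\log n\rceil$. Under the standing assumptions,
\[
\M_n\ge c\Big(n^{-1/2}+\max_{1\le K\le N}r(K,N)\Big).
\]
\end{theorem}

\begin{proof}
Fix $K\le N$. By \eqref{eq:parametric}, we may assume that $r(K,N)\ge C_0n^{-1/2}$ for a large constant $C_0$. Then $K\ge Nr(K,N)\ge B^2$. Take $z_0,\dots,z_{K-1}$ and $s$ from Lemma~\ref{lem:width}(ii), and put
\[
L=\lceil\log n\rceil,\qquad \delta=\frac1{100L},\qquad \alpha_i=\frac1{10B}\Big(\frac NK\,\epsilon_i(K,N)\Big)^{1/2}.
\]
Thus $\delta K\le n/100$ and $\alpha_i\le1/(10B)$. For $1\le j<K$, draw $u_j\sim\pi_\pm$ and uniform signs $\sigma_j$, all independently. For $x,y\in\{\pm1\}$ define
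\[
\nu(x,y,z_0)=\frac n2\Big(1+\frac{xy}2\Big),\qquad
\nu(x,y,z_j)=\frac\delta4\big(u_j+\sigma_j(\alpha_1x+\alpha_2y)\big).
\]
Each rare value $z_j$ carries a signal of fixed strength, diluted by an unknown amount of noise. The total mass is $|\nu|=2n+\delta\sum_ju_j$. We check the hypotheses of Lemma~\ref{lem:priors}.

\emph{Membership.} The law of $Z$ does not depend on $\sigma$. Given the $u_j$, the conditional means have the form in Lemma~\ref{lem:member} with $\eta(z_0)=0$ and $\eta(z_j)=1/u_j$. Moreover $\E\eta(Z)^2\le\delta K/(2n)=K/(200N)$. The lemma applies with $p=1/N$, so $\nu/|\nu|\in\Pc$ with probability at least $0.98$.

\emph{Indistinguishability.} The process at $z_j$ is the superposition of two independent parts. The first has intensities $\delta(1+\sigma_j(\alpha_1x+\alpha_2y))/4$ and has the same law under both priors. The second consists of a Poisson number of uniformly labeled points, with mean $v=\delta(u_j-1)\le3L/100$. The moments of $v$ agree up to order $L$. Expanding $e^{-v}$, we bound the total variation distance at $z_j$ by
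\[
\sum_{k\ge0}\Big|(\E_+-\E_-)\frac{e^{-v}v^k}{k!}\Big|
\le\sum_{l>L}\frac{2^l}{l!}\,\big|(\E_+-\E_-)v^l\big|
\le\sum_{l>L}\Big(\frac{6eL}{100\,l}\Big)^l\le6^{-L}.
\]
The sites are independent, so the total distance is at most $N6^{-L}\le0.1$.

\emph{Separation.} The conditional covariance is $1/2$ at $z_0$ and $-\alpha_1\alpha_2/u_j^2$ at $z_j$. Let $\bar\nu=\E_\pm|\nu|$, which is the same under both priors and lies in $[2n,Cn]$. Let $m_\pm=\E_\pm u^{-1}$. We compare
\[
\Gamma=\frac{n\phi(z_0)-\delta\alpha_1\alpha_2\sum_j\phi(z_j)/u_j}{|\nu|}
\qquad\text{with}\qquad
\Gamma_\pm=\frac{n\phi(z_0)-\delta\alpha_1\alpha_2m_\pm s}{\bar\nu}.
\]
These vectors have norm at most $1$. The numerator of $\Gamma$ has variance at most $\delta^2K\le n$, and $|\nu|$ has variance at most $C\delta^2KL\le Cn$. Therefore
\begin{equation}\label{eq:conc}
\E_\pm\big|\|\Gamma\|^2-\|\Gamma_\pm\|^2\big|\le2\,\E_\pm\|\Gamma-\Gamma_\pm\|\le Cn^{-1/2}.
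\end{equation}
On the other hand,
\[
\|\Gamma_-\|^2-\|\Gamma_+\|^2=\frac{\delta\alpha_1\alpha_2(m_+-m_-)}{\bar\nu^2}\Big[2n\langle\phi(z_0),s\rangle-\delta\alpha_1\alpha_2(m_++m_-)\|s\|^2\Big].
\]
Since $\langle\phi(z_0),s\rangle\ge K/B^2$ and $\|s\|\le K$, the bracket is at least $nK/B^2$. Hence the values $\tau_\pm=\kappa^2\|\Gamma_\pm\|^2$ differ by at least $\Delta=c\,r(K,N)$. If $C_0$ is large enough, \eqref{eq:binary}, \eqref{eq:conc} and Markov's inequality place HS\"CIC within $\Delta/4$ of $\tau_\pm$ with probability at least $0.92$. Lemma~\ref{lem:priors} completes the proof.
\end{proof}

By \eqref{eq:concave}, $r(K,N)\ge r(K,n)/\lceil\log n\rceil$. Also $|\mathcal K_n|\le1+\log_2n$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give the precise form of \eqref{eq:main}:
\[
c\Big(n^{-1/2}+\frac{\max_{K\le n}r(K,n)}{\log n}\Big)\le\M_n\le C\Big(n^{-1/2}+\log n\,\max_{K\le n}r(K,n)\Big).
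\]

\section{Comparison with a Known Law of $Z$ and with the Plug-in Estimator}\label{sec:compare}

\subsection{Known law of $Z$}

The construction above relies on the probabilities of the rare values being unknown. If they are known, a different formula holds. Its proof adapts the second-order estimators and the mixture bounds of Robins et al.\ (2008, 2009), with Lemma~\ref{lem:width} in place of H\"older approximation theory.

\begin{theorem}\label{thm:known}
Let $r_n^*=\sup_{K\ge1}\min\{\sqrt K/n,\ \bar\omega(w_K/K)\}$. Under the standing assumptions,
\[
c\,(n^{-1/2}+r_n^*)\le\M_n^*\le C\,(n^{-1/2}+r_n^*).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $T$ be the integral operator of $k_\Z$ on $L^2(Q)$. Put $\lambda=w_K/K$ and $S=T(T+\lambda)^{-1}$, and let $S(z,z')$ be the integral kernel of $S$. Then $\|S\|\le1$, and $\|S\|_{HS}^2\le\tr S\le2K$ by Lemma~\ref{lem:width}(i). Put
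\[
\Xi(z,z')=S(z,z')\big(\phi(z)+\phi(z')\big)-\int S(z,y)S(y,z')\phi(y)\,dQ(y),
\]
and estimate $\Sigma$ by
\[
\frac1n\sum_iV_i\otimes U_i\otimes\phi(Z_i)-\frac1{n(n-1)}\sum_{i\ne j}V_i\otimes U_j\otimes\Xi(Z_i,Z_j).
\]
The bias is $\int(b-Sb)\otimes(a-Sa)\otimes\phi\,dQ$. Since $Sa$ and $Sb$ attain the infima defining $A(a,\lambda)$ and $A(b,\lambda)$, its norm is at most $B^2\bar\omega(\lambda)$.

The first-order Hoeffding projections of the $U$-statistic have bounded second moments. Indeed,
\[
\int a(z')\otimes\Xi(\cdot,z')\,dQ(z')=Sa\otimes\phi+S(a\otimes\phi)-S(Sa\otimes\phi)
\]
has $L^2(Q)$ norm at most $3$, and the same holds for $b$. Next let $D_l$ be multiplication by the $l$-th coordinate of $\phi$ in an orthonormal basis. The integral term of $\Xi$ has squared $L^2(Q\times Q)$ norm
\[
\sum_l\|SD_lS\|_{HS}^2\le\sum_l\|D_lS\|_{HS}^2\le\|S\|_{HS}^2 .
\]
Hence $\E\|\Xi(Z_1,Z_2)\|^2\le18K$, and the risk is at most $C(n^{-1/2}+\sqrt K/n+\bar\omega(w_K/K))$. Choose the smallest $K$ with $\sqrt K/n>\bar\omega(w_K/K)$. Then $\sqrt{K-1}/n\le r_n^*$, and the upper bound follows.

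\emph{Lower bound.} By \eqref{eq:parametric}, it suffices to consider $K>n\ge B^2$. On the points of Lemma~\ref{lem:width}(ii), let $Q$ give mass $1/2$ to $z_0$ and equal masses to the others. With independent uniform signs $\sigma_j$, define two priors by
\[
P(x,y|z_0)=\tfrac14(1+xy/2),\qquad P_\pm(x,y|z_j)=\tfrac14\big(1+\sigma_j(\alpha_1x\pm\alpha_2y)\big).
\]
Here $\alpha_i^2=c_1\vartheta\,\omega_i(w_K/K)$ with a small constant $c_1\le1/100$, and $\vartheta\in(0,1]$ is chosen so that
\[
\alpha_1\alpha_2=c_1\min\{\sqrt K/n,\ \bar\omega(w_K/K)\}.
\]
Lemma~\ref{lem:member} applies with $p=1/K$. The vector $\Gamma=\phi(z_0)/4\mp\alpha_1\alpha_2s/(2K-2)$ does not depend on $\sigma$, and the two values of $\|\Gamma\|^2$ differ by at least $\alpha_1\alpha_2/(2B^2)$.

Take $\nu=2nP$. The number $k$ of observations at $z_j$, $j\ge1$, is Poisson with mean $v=n/(K-1)\le1$. Given $k$, their labels have density
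\[
F_\pm=\E_\sigma\prod_{i\le k}\big(1+\sigma(\alpha_1x_i\pm\alpha_2y_i)\big)\ge2^{-k}
\]
with respect to the uniform law. Only monomials of odd degree in both $\alpha_1$ and $\alpha_2$ survive in $F_+-F_-$. So $|F_+-F_-|\le2k(k-1)\alpha_1\alpha_2\,2^k$. Summing over $k\ge2$, the $\chi^2$ divergence at $z_j$ is at most $Cv^2\alpha_1^2\alpha_2^2$. By independence, the total $\chi^2$ divergence is at most $\exp(Cc_1^2)-1$. Lemma~\ref{lem:priors} applies when $c_1$ is small, and all the laws involved have $P_Z=Q$.
\end{proof}

\subsection{The plug-in estimator}

The estimator in Proposition 6 of Sheng and Sriperumbudur (2019) is
\[
\hat\Sigma_\lambda=\hat\Sigma_{Y\ddot X}-\hat\Sigma_{YZ}(\hat\Sigma_{ZZ}+\lambda)^{-1}\hat\Sigma_{Z\ddot X}
=\frac1n\sum_{i,j}\Pi_{ij}\,V_i\otimes U_j\otimes\phi(Z_j).
\]
Here $\Pi$ is the residual matrix of ridge regression with an intercept, that is, the symmetric matrix with
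\[
y^\top\Pi y=\min_{y_0\in\R,\,h\in\Hk}\ \sum_i(y_i-y_0-h(Z_i))^2+n\lambda\|h\|^2 .
\]
A small $\lambda$ causes the own-observation bias discussed by Newey and Robins (2018), and a large $\lambda$ causes smoothing bias. The next result quantifies this conflict.

\begin{proposition}\label{pro:ridge}
Under the standing assumptions, for every deterministic $\lambda>0$ and every $K\le n/16$,
\[
\sup_{P\in\Pc}\E\|\hat\Sigma_\lambda-\Sigma\|\ge c\min\{K/n,\ \bar\omega(w_{16K}/K)\}.
\]
\end{proposition}

\begin{proof}
We have $0\preceq\Pi\preceq I$, and $\Pi$ annihilates constant vectors. Pair $\hat\Sigma_\lambda-\Sigma$ with $\kappa^{-2}g_1\otimes f_1\otimes1$, which has norm at most $B/\kappa$. The result is $n^{-1}\sum_{i,j}\Pi_{ij}Y_iX_j-\E\Cov(X,Y|Z)$. It suffices to bound the absolute value of its mean from below.

Let $D=n-\tr\Pi=1+\tr[\hat\Sigma_{ZZ}(\hat\Sigma_{ZZ}+\lambda)^{-1}]$. Let $D_0=\tr[\hat C(\hat C+\lambda)^{-1}]$, where $\hat C=n^{-1}\sum_i\phi(Z_i)\otimes\phi(Z_i)$. Removing the intercept increases $\Pi$, and $\hat\Sigma_{ZZ}\preceq\hat C$. Hence $D_0\le D\le1+D_0$. Below, $n_j$ is the number of observations at $z_j$.

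Suppose first that $\lambda\le w_K/K$. Let $Z$ be uniform on the $K$ points of Lemma~\ref{lem:width}(ii), and let $X=Y$ be a uniform sign independent of $Z$. The mean in question is $-\E D/n$. Let $\tilde{\mathbf G}_{ij}=\sqrt{n_in_j}\,k_\Z(z_i,z_j)$, indexed by the observed points. Then $(\tilde{\mathbf G}^{-1})_{jj}\le2/(n_jw_K)$, so
\[
D_0=\tr(I+n\lambda\tilde{\mathbf G}^{-1})^{-1}\ge\sum_{j:n_j>0}\Big(1+\frac{2n}{Kn_j}\Big)^{-1}.
\]
By the Paley--Zygmund inequality, $n_j\ge n/(2K)$ with probability at least $1/8$. Thus $\E D\ge K/40$.

Suppose now that $\lambda>w_K/K$. Then $D\le2K$ by Lemma~\ref{lem:width}(i). Let $Z$ be uniform on the $J=16K$ points of Lemma~\ref{lem:width}(ii). Given $Z=z_j$, let $X$ and $Y$ be independent with means $\alpha_1\sigma_j$ and $\alpha_2\sigma_j$, where $\alpha_i=\omega_i(w_J/J)^{1/2}/10$. The mean in question is $\alpha_1\alpha_2\Phi(\sigma)$, where
\[
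\Phi(\sigma)=n^{-1}\E[\mathbf s^\top\Pi\mathbf s]\in[0,1]
\]
and $\mathbf s\in\R^n$ lists the signs at the sample points. Let $\one_j\in\R^n$ indicate the observations at $z_j$. For $n_j>0$ put $q_j=\one_j^\top(I-\Pi)\one_j/n_j$. Then $q_j\in[0,1]$ and $\sum_jq_j\le D$. Therefore
\[
1-\E_\sigma\Phi(\sigma)=\frac1n\,\E\sum_jn_jq_j\le\frac1n\Big(2K\,\E\sum_jn_j^2\Big)^{1/2}\le\frac12,
\]
because $\E\sum_jn_j^2\le2n^2/J$. So $\Phi(\sigma)\ge1/4$ with probability at least $1/3$. By Lemma~\ref{lem:member} with $p=1/J$, one such $\sigma$ gives a law in $\Pc$. Finally, $\alpha_1\alpha_2\ge c\,\bar\omega(w_{16K}/K)$ by \eqref{eq:concave}.
\end{proof}

\section{Distance-induced and Gaussian Kernels}\label{sec:examples}

In this section the constants may also depend on the kernel and the profiles. We specify profiles on $[0,1]$ only.

\begin{corollary}\label{cor:distance}
In addition to the standing assumptions, suppose that $w_K\asymp K^{-\gamma}$ with $\gamma>0$. Let $\omega_i(\lambda)=\lambda^{\beta_i}$, where $\beta_1,\beta_2\in[0,1]$ are not both zero. Put
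\[
x=\frac{(1+\gamma)(\beta_1+\beta_2)}2,\qquad \chi=\frac{x}{1+\gamma\min(\beta_1,\beta_2)} .
\]
\begin{itemize}
\item[(i)] If $\beta_1+\beta_2+\gamma\max(\beta_1,\beta_2)\ge1$, then $\M_n\asymp n^{-1/2}$. Otherwise $\chi<1/2$ and
\[
c\,(n\log n)^{-\chi}\le\M_n\le Cn^{-\chi}.
\]
\item[(ii)] $\M_n^*\asymp n^{-1/2}+n^{-2x/(1+2x)}$.
\item[(iii)] $\inf_{\lambda>0}\sup_{P\in\Pc}\E\|\hat\Sigma_\lambda-\Sigma\|\ge cn^{-x/(1+x)}$.
\end{itemize}
The hypotheses on $k_\Z$ hold, with $\gamma=q/d$, for the distance-induced kernel
\[
k_\Z(z,z')=c_0\big(\|z-\theta\|^q+\|z'-\theta\|^q-\|z-z'\|^q\big)
\]
on $\Z=[0,1]^d$, where $0<q<2$, $\theta\in\R^d\setminus\Z$, and $c_0>0$ is chosen so that $k_\Z\le1$.
\end{corollary}

\begin{proof}
(i) Assume that $\beta_1\ge\beta_2$. The stated condition is equivalent to $\chi\ge1/2$. Put $K_i=n^{(1-\beta_i)/(1+\gamma\beta_i)}$, so that $1\le K_1\le K_2\le n$. Then
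\[
r(K,n)\asymp
\begin{cases}
K/n, & K\le K_1,\\
n^{-(1+\beta_1)/2}K^{(1-\gamma\beta_1)/2}, & K_1\le K\le K_2,\\
(nK^\gamma)^{-(\beta_1+\beta_2)/2}, & K\ge K_2 .
\end{cases}
\]
If $\gamma\beta_1<1$, the right side increases geometrically along $\mathcal K_n$ up to $K_2$, and then decreases geometrically. Both its sum and its maximum are of order $n^{-\chi}$, and Theorems~\ref{thm:upper} and~\ref{thm:lower} give the claim. If $\gamma\beta_1\ge1$, the condition in (i) holds and $(1-\beta_1)/(1+\gamma\beta_1)<1/2$. The sum is then $O(K_1n^{-1}\log n)=o(n^{-1/2})$.

(ii) The two terms in $r_n^*$ balance at $K\asymp n^{2/(1+2x)}$.

(iii) Take $K\asymp n^{1/(1+x)}$ in Proposition~\ref{pro:ridge}.

For the distance-induced kernel, $\|\phi(z)-\phi(z')\|^2=2c_0\|z-z'\|^q$. The span of the features of a grid therefore gives $w_K\le CK^{-q/d}$. For the converse, use the representation
\[
k_\Z(z,z')=c\int_{\R^d}\big(e^{i\langle y,z\rangle}-e^{i\langle y,\theta\rangle}\big)\overline{\big(e^{i\langle y,z'\rangle}-e^{i\langle y,\theta\rangle}\big)}\,\|y\|^{-d-q}\,dy .
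\]
By Fourier inversion and the Cauchy--Schwarz inequality, every $h\in C_c^\infty(\R^d)$ with $h(\theta)=0$ restricts to an element of $\Hk$, and
\[
\|h\|_\Hk^2\le C\int|\hat h(y)|^2\|y\|^{d+q}\,dy .
\]
In particular $1\in\Hk$. Now take a grid in $\Z$ with at least $2K$ points and spacing $t\asymp K^{-1/d}$. Interpolate values $v_j$ by disjoint translates of a fixed smooth bump scaled by $t$, with supports avoiding $\theta$. After rescaling, the last integral is $t^{-q}$ times the corresponding integral for unit spacing. The latter is bounded by a squared Sobolev norm of integer order, and hence by $C|v|^2$. Lemma~\ref{lem:width}(iii) gives $w_K\ge cK^{-q/d}$.
\end{proof}

Whenever $\chi<1/2$, we have $\chi<\min\{1/2,\,2x/(1+2x)\}$. So, throughout the nonparametric regime, not knowing the law of $Z$ costs a power of $n$. Whenever $x<1$, we have $x/(1+x)<\min\{1/2,\chi\}$, and the plug-in estimator of $\Sigma$ misses the minimax rate by a power of $n$.

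For the Gaussian kernel the widths decay faster than any power, and logarithmic profiles are the relevant scale.

\begin{corollary}\label{cor:gauss}
Let $k_\Z(z,z')=(1+e^{-\|z-z'\|^2/2})/2$ on $[0,1]^d$, and let the standing assumptions hold. Let
\[
\omega_i(\lambda)=\Big(1+\frac{\log(1/\lambda)}{1+s_i}\Big)^{-s_i},\qquad s_1\ge s_2>0 .
\]
Then, up to powers of $\log n$,
\[
\M_n\ \text{is of order}\ n^{-\min\left\{\frac12,\ \frac{s_1+s_2}{2(d+s_2)}\right\}},\qquad
\M_n^*\ \text{is of order}\ n^{-\min\left\{\frac12,\ \frac{s_1+s_2}{d+s_1+s_2}\right\}} .
\]
The first exponent equals $1/2$ if and only if $s_1\ge d$, and the second if and only if $s_1+s_2\ge d$.
\end{corollary}

\begin{proof}
Differentiation shows that the $\omega_i$ are profiles. The kernel has the features $1/\sqrt2$ and $e^{-\|z\|^2/2}z^{\mathbf j}/\sqrt{2\,\mathbf j!}$, indexed by multi-indices $\mathbf j$. Keeping the constant and the features of total degree less than $p$ uses at most $p^d+1$ dimensions. It leaves a squared error at most $\sum_{l\ge p}d^l/l!$. Conversely, the Lagrange polynomials of the grid $\{1/p,\dots,1\}^d$ have coefficients at most $(2p)^{pd}$, and their multi-indices satisfy $\mathbf j!\le p^{pd}$. Multiplying them by $e^{-\|z\|^2/2}$ shows that Lemma~\ref{lem:width}(iii) applies with $J=p^d$ and $\Lambda=e^{Cp\log p}$. Hence $\log(1/w_K)\asymp K^{1/d}\log K$ for large $K$.

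Only $K\le n^2$ matters in Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:known}. In this range, $\omega_i(w_K/n)$ and $\omega_i(w_K/K)$ equal $K^{-s_i/d}$ up to powers of $\log n$. If $s_1<d$, the product $\prod_i\min\{K/n,K^{-s_i/d}\}^{1/2}$ is largest at $K=n^{d/(d+s_2)}$. If $s_1\ge d$, it never exceeds $n^{-1/2}$. The two terms in $r_n^*$ balance at $K=n^{2d/(d+s_1+s_2)}$. Substitution gives the result.
\end{proof}

\begin{remark}\label{rem:source}
Let $T$ be the integral operator of $k_\Z$ on $L^2(P_Z)$. For $\beta\in[0,1]$, the usual source condition is $\|T^{-\beta/2}a\|_{L^2}\le B$. It implies $A(a,\lambda)\le B^2\lambda^\beta$, so the upper bounds hold under it. The lower bounds hold under it too. Indeed, H\"older's inequality gives $\|T^{-\beta/2}h\|_{L^2}\le\|h\|_{L^2}^{1-\beta}\|h\|_\Hk^\beta$. In the proof of Lemma~\ref{lem:member}, this norm is therefore at most $1$ for $\alpha_ih$ and at most $B/2$ for the constant function.
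\end{remark}

\begin{remark}
The two measures compared by Sheng and Sriperumbudur (2019) behave differently on $\Pc$. Their kernel form of the averaged conditional distance covariance, $\E\|\dot\Sigma_{YX|Z}\|^2$, has no uniformly consistent estimator on $\Pc$, whatever the profiles. To see this, let $Z$ be uniform on $K$ points, let $X$ be an independent uniform sign, and let $Y=\sigma_ZX$. Then $a$ and $b$ are constant, and the measure equals $\kappa^2$. For random signs $\sigma$, the sample is within $n^2/K$ in total variation of a sample with independent $X,Y,Z$, for which the measure is $0$. Now let $K\to\infty$.
\end{remark}

\section{Discussion}

HS\"CIC can be estimated without a density estimate, and the estimator of Theorem~\ref{thm:upper} uses none. Nevertheless, ignorance of the law of $Z$ has a cost. Under the standing assumptions, the widths of the conditioning kernel and the two profiles determine that cost up to logarithms. For the distance-induced kernels of Corollary~\ref{cor:distance}, they also give the exact boundary of the parametric regime and a range in which the plug-in estimator can be improved by a power of $n$.

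Three limitations remain. The bounds on $\M_n$ differ by a factor of order up to $\log^2n$ in general, and by less than $\sqrt{\log n}$ in Corollary~\ref{cor:distance}. The estimator uses the widths, and it uses the profiles to decide on which layers to regress, so we do not claim adaptivity. Finally, the rates are worst-case over the law of $Z$, and the hard laws we construct are discrete. Further assumptions, such as a density bounded above and below, may permit faster rates.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\item Bergen, L., Sejdinovic, D., and Didelez, V. (2026). The generalised kernel covariance measure. arXiv:2604.03721.
\item Cribeiro-Ramallo, J., Kalinke, F., and Szab\'o, Z. (2026). Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235.
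\item Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. \emph{Journal of Machine Learning Research}, 21.
\item Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences}, 64.
\item Fukumizu, K., Bach, F. R., and Jordan, M. I. (2004). Dimensionality reduction for supervised learning with reproducing kernel Hilbert spaces. \emph{Journal of Machine Learning Research}, 5.
\item Fukumizu, K., Gretton, A., Sun, X., and Sch\"olkopf, B. (2008). Kernel measures of conditional dependence. \emph{Advances in Neural Information Processing Systems}, 20.
\item He, Z., Pogodin, R., Li, Y., Deka, N., Gretton, A., and Sutherland, D. J. (2025). On the hardness of conditional independence testing in practice. arXiv:2512.14000.
\item Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. \emph{IEEE Transactions on Information Theory}, 61.
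\item Li, Z., Meunier, D., Mollenhauer, M., and Gretton, A. (2022). Optimal rates for regularized conditional mean embedding learning. \emph{Advances in Neural Information Processing Systems}, 35.
\item McClean, A., Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.
\item Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. \emph{Comptes Rendus Math\'ematique}, 360.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
\item Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3.
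\item Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics}, 48.
\item Sheng, T. and Sriperumbudur, B. K. (2019). On distance and kernel measures of conditional independence. arXiv:1912.01103.
\item Wang, X., Pan, W., Hu, W., Tian, Y., and Zhang, H. (2015). Conditional distance correlation. \emph{Journal of the American Statistical Association}, 110.
\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62.
\item Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\item Zhang, K., Peters, J., Janzing, D., and Sch\"olkopf, B. (2011). Kernel-based conditional independence test and application in causal discovery. \emph{Proceedings of the 27th Conference on Uncertainty in Artificial Intelligence}.
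\end{list}

\end{document}
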